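\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\title{Lower Bounds for Max-Throughput in Standard $k$-of-$n$ Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for exactly maximizing the throughput of \emph{standard} $k$-of-$n$ testing. Hellerstein, \"Ozkan and Sellie solved the \emph{conservative} variant with an equalizing algorithm that has at most $n$ phases. Let $\kappa=\min(k,n-k+1)$. For standard testing, any algorithm that changes its routing linearly in each phase, while keeping the smallest residual capacity as large as the current throughput allows, needs $2^{\Omega(\kappa)}/n$ phases in the worst case. Conversely, $n^{O(\kappa)}$ phases always suffice. For majority testing we prove two further results. Feasibility of generalized flow reduces to the problem with linearly many tests. Deciding whether a given throughput is attainable, with rate limits written in binary, is $\mathsf P$-complete even for four fixed test probabilities. The conservative decision problem is in logarithmic space.
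\end{abstract}

\section{Introduction}

In $k$-of-$n$ testing, an item can be given $n$ independent tests, and it passes test $i$ with a known probability $p_i$. The tests are run one at a time to find out whether the item fails at least $k$ of them. \emph{Standard} testing may stop after $k$ failures or after $n-k+1$ passes. \emph{Conservative} testing may stop early only after $k$ failures.

In the \textsc{MaxThroughput} problem, each test has its own processor, which can handle $r_i$ items per unit time. A stream of items is to be divided among testing strategies so that as many items as possible are classified per unit time.

Hellerstein, \"Ozkan and Sellie~\cite{HOS} solved the conservative problem in $O(n^2)$ time by extending the Equalizing Algorithm of Condon et al.~\cite{CDHW}. Their algorithm raises the throughput continuously, in at most $n$ phases. At every moment it keeps the smallest residual capacity as large as possible. For the standard problem they gave a polynomial-time algorithm that uses the ellipsoid method. They suspected a fundamental difference between the two problems, and asked for a combinatorial algorithm for the standard one.

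\paragraph{Our Results.}
We prove that the two problems do differ, and so limit how far the results for conservative testing can be extended. Let $\kappa=\min(k,n-k+1)$. By \emph{majority} testing we mean the case $n=2k-1$.

\begin{enumerate}
\item \emph{Equalizing can take exponentially many phases.} Suppose every processor must keep $\rho$ units of capacity in reserve. For conservative testing, the maximum throughput is a function of $\rho$ with at most $n$ linear pieces. For standard testing with $\kappa\ge5$, it can have $2^{\lfloor(\kappa-5)/14\rfloor}$ or more pieces (Theorem~\ref{thm:lower}). An equalizing algorithm, in the sense of Section~\ref{sec:schedules}, then needs $2^{\Omega(\kappa)}/n$ phases. This holds even if it may use arbitrary decision trees and withdraw flow that it has already sent. The number of pieces is always $n^{O(\kappa)}$ (Theorem~\ref{thm:upper}), so the exponent is right to within a factor $O(\log n)$.

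\item \emph{Standard majority testing contains generalized flow.} Consider a network with gains and capacities that has $m$ vertices and arcs in total. Its feasibility problem reduces, in $O(m^2)$ arithmetic operations, to one instance with fewer than $6m$ tests (Theorem~\ref{thm:flow}). Extending the $O(n^2)$ bound of~\cite{HOS} to standard testing would thus solve this flow problem in $O(m^2)$ operations. The best published strongly polynomial bound that we know of is $O(m^3\log^2m)$~\cite{OV}.

\item \emph{Standard majority testing is $\mathsf P$-complete.} With rate limits in binary, deciding whether throughput $1$ is attainable is $\mathsf P$-complete even if every $p_i$ lies in $\{\frac12,\frac23,\frac34,\frac56\}$. For conservative testing the same question is in logarithmic space (Theorem~\ref{thm:P}).
\end{enumerate}

All three results come from one observation. In conservative testing, load is traded between two processors at a rate fixed by their failure probabilities. Standard testing offers a second trade, at a rate fixed by their passing probabilities. By alternating the two kinds of trade, spare capacity can be made to move through an arbitrary network.

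\subparagraph{Scope of the Bounds}
The first result is unconditional, but it concerns one class of algorithms. The other two apply to all algorithms, but they are relative to the difficulty of other problems. All three concern exact solutions and use numbers of polynomial bit length. They do not rule out a polynomial-time combinatorial algorithm of a different kind, or fast approximation.

\section{Related Work}

The case $k=1$ was solved by Kodialam~\cite{Kod}, using polymatroids, and by Condon et al.~\cite{CDHW}. Hellerstein and Lidbetter~\cite{HL} later placed it in a family of games on polymatroids. The closest work to ours is~\cite{HOS}. It distinguishes the two variants by a $2$-of-$3$ example, given to show that saturating every processor need not be optimal in standard testing. We know of no earlier complexity lower bound for standard $k$-of-$n$ \textsc{MaxThroughput}.

The strategy of least expected cost for one item is due to Salloum and Breuer~\cite{SB} and to Ben-Dov~\cite{BD}; see also Boros and \"Unl\"uyurt~\cite{BU}. Lemma~\ref{lem:two} restates their result in terms of processor loads. More recent work on $k$-of-$n$ testing treats the expected cost of non-adaptive strategies~\cite{NRS} and distributionally robust strategies~\cite{TN}. See~\cite{Unl} for a survey.

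Exponentially many breakpoints in parametric flow problems go back to Zadeh~\cite{Zad}. The network in Lemma~\ref{lem:bridge} is the counting gadget of Disser and Skutella~\cite{DS}, with gains in place of costs. We count linear pieces by a ``hiding set'' argument, as in Kaibel and Weltge~\cite{KW}. We also use the textbook device of replacing a capacitated arc by a supply node. What is new here is that such networks can be realized in a problem whose input contains no graph, only one probability and one rate per test.

The first strongly polynomial algorithm for generalized flow maximization is due to V\'egh~\cite{Veg}, and Olver and V\'egh~\cite{OV} gave a faster one. Goldschlager, Shaw and Staples~\cite{GSS} proved that maximum flow is $\mathsf P$-complete. We use the threshold form of that theorem, due to Lengauer and Wagner~\cite{LW}.

\section{Problem Definitions}

An item is a random $x\in\{0,1\}^n$ with independent coordinates and $\Pr[x_i=1]=p_i\in(0,1)$. Let $q_i=1-p_i$ and $\ell=n-k+1$, so that $\kappa=\min(k,\ell)$. For $S\subseteq[n]$, let $Z(S)$ and $\bar Z(S)$ be the numbers of 0's and 1's of $x$ in $S$. We write $a^+=\max(a,0)$, $\e_i$ for a unit vector, and $\one$ for the all-ones vector.

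A \emph{strategy} is a decision tree that outputs 0 if $Z([n])\ge k$, and 1 otherwise. It must see $k$ 0's before it outputs 0, and $\ell$ 1's before it outputs 1. It is \emph{conservative} if it performs every test whenever it outputs 1. The \emph{load vector} $g(T)$ of a strategy $T$ is given by $g_i(T)=\Pr[T\text{ performs test }i]$. Test $i$ cannot be skipped when exactly $k-1$ other tests have value 0, so
\begin{equation}\label{eq:pivot}
g_i(T)\ge\Pr[Z([n]\setminus\{i\})=k-1]>0 .
\end{equation}

\subsection{The \textsc{MaxThroughput} problem}

Given rate limits $r\ge0$, a \emph{routing} assigns an amount $f_T\ge0$ to each strategy $T$ so that $\sum_Tf_Tg(T)\le r$. Its \emph{throughput} is $\sum_Tf_T$. The slack in constraint $i$ is the \emph{residual capacity} of processor $i$. Let $F^*(r)$ be the maximum throughput, and let $F^*_c(r)$ be the maximum when only conservative strategies are allowed. As in~\cite{HOS}, we call these the \textsf{SMT}$(k)$ and \textsf{CMT}$(k)$ problems.

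Note that $F^*(r)\ge1$ if and only if $r$ dominates a convex combination of load vectors. Let $C(y)=\min_Ty\cdot g(T)$. By separation and scaling, for $F\ge0$,
\begin{equation}\label{eq:dual}
F^*(r)\ge F\iff y\cdot r\ge F\,C(y)\ \text{ for all }y\ge0 .
\end{equation}

For conservative testing there is a closed form. Define
\[
M(S)=\mathbf E\bigl[\min(k,Z([n]))-\min(k,Z([n]\setminus S))\bigr].
\]
A conservative strategy sees at least $\min(k,Z([n]))$ 0's, so in expectation it sees at least $M(S)$ 0's in $S$. Hence $F_c^*(r)M(S)\le\sum_{i\in S}q_ir_i$. The algorithm of~\cite{HOS} ends with a routing in which, for some $j$, the $j$ slowest processors are saturated and come last in every order used. For that set the inequality is tight. Thus, if $r_1\le\dots\le r_n$,
\begin{equation}\label{eq:cons}
F_c^*(r)=\min_{1\le j\le n}\ \frac{q_1r_1+\dots+q_jr_j}{M(\{1,\dots,j\})}.
\end{equation}

\subsection{Equalizing algorithms}\label{sec:schedules}

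The \emph{reserve curve} of an instance is $\Phi(\rho)=F^*(r-\rho\one)$, for $0\le\rho\le r_{\min}=\min_ir_i$. It is concave, nonincreasing and piecewise linear. By~\eqref{eq:pivot}, $\Phi(r_{\min})=0$.

A routing with smallest residual capacity $\rho$ is \emph{balanced} if its throughput is $\Phi(\rho)$. Equivalently, no routing with the same throughput has a larger smallest residual capacity. An \emph{equalizing schedule with $L$ phases} is a sequence of routings $R_0,\dots,R_L$ such that $R_0$ is zero, $R_L$ is optimal, and every convex combination of two consecutive routings is balanced. An \emph{equalizing algorithm} is one that passes through such a schedule. The definitions for conservative testing are the same, with $F_c^*$ in place of $F^*$.

The algorithm of~\cite{HOS} is equalizing in this sense. Its merges depend only on differences of residual capacities. So its run on $r$, stopped when the smallest residual capacity reaches $\rho$, is its complete run on $r-\rho\one$, which is optimal for those rates. By~\eqref{eq:cons}, the conservative reserve curve has at most $n$ pieces.

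\begin{lem}\label{lem:phases}
If $\Phi$ has $P$ linear pieces, then every equalizing schedule has at least $P/n$ phases, and some equalizing schedule has $P$ phases.
\end{lem}

\begin{proof}
During a phase, the throughput $F$ is an affine function of time, and the smallest residual capacity $\rho$ is a minimum of $n$ affine functions. So the point $(\rho,F)$ traces at most $n$ segments, each within one piece of $\Phi$. Over the whole schedule $\rho$ moves continuously from $r_{\min}$ to $0$, so every piece is covered.

Conversely, take an optimal routing for $r-\rho\one$ at each endpoint $\rho$ of a piece. A convex combination of two consecutive ones has throughput $\Phi(\rho)$ and residual capacities at least $\rho$, for the interpolated $\rho$. It is balanced because $\Phi$ is nonincreasing.
\end{proof}

\section{Simulating Networks in the \textsf{SMT}$(k)$ problem}

We first describe the load vectors that we will use. For an order $\sigma$ of the tests, let $\sigma_{<i}$ be the set of tests that precede $i$. For two orders $\sigma$ and $\tau$, define
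\[
w_i(\sigma,\tau)=1-\Pr[Z(\sigma_{<i})\ge k]-\Pr[\bar Z(\tau_{<i})\ge\ell].
\]
The two events here are disjoint, since $k+\ell>n$.

\begin{lem}[after \cite{SB,BD}]\label{lem:two}
Let $\sigma$ and $\tau$ be any two orders.
\begin{itemize}
\item[(a)] Some strategy $T$ has $g(T)\le w(\sigma,\tau)$.
\item[(b)] Let $y\ge0$. If $y_i/q_i$ is nondecreasing along $\sigma$ and $y_i/p_i$ is nondecreasing along $\tau$, then $C(y)=y\cdot w(\sigma,\tau)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Suppose that $k'\ge1$ more 0's or $\ell'\ge1$ more 1's are needed. Then $k'+\ell'-1$ tests remain. So some remaining test $i$ is among the first $k'$ of them in $\sigma$ and among the first $\ell'$ of them in $\tau$. Let $T$ perform such a test next. The set $\sigma_{<i}$ contains at most $k-k'$ observed 0's and at most $k'-1$ unperformed tests, so $Z(\sigma_{<i})<k$. In the same way $\bar Z(\tau_{<i})<\ell$. Hence $g_i(T)\le w_i(\sigma,\tau)$.

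(b) Let $T$ be any strategy, and let $\mathcal A_i$ be the event that $T$ skips test $i$ and outputs 0. This event is independent of $x_i$. Let $S$ be a suffix of $\sigma$. The number of $i\in S$ for which $x_i=0$ and $\mathcal A_i$ holds is at most $\min\bigl(Z(S),(Z([n])-k)^+\bigr)$. This minimum is exactly the number of $i\in S$ with $x_i=0$ and $Z(\sigma_{<i})\ge k$. Taking expectations,
\[
\sum_{i\in S}q_i\Pr[\mathcal A_i]\le\sum_{i\in S}q_i\Pr[Z(\sigma_{<i})\ge k].
\]
The vector $(y_i/q_i)$ is a nonnegative combination of indicator vectors of suffixes. Therefore $\sum_iy_i\Pr[\mathcal A_i]\le\sum_iy_i\Pr[Z(\sigma_{<i})\ge k]$. The symmetric inequality holds for output 1 and the order $\tau$. Adding the two gives $y\cdot g(T)\ge y\cdot w(\sigma,\tau)$. The strategy in (a) attains equality.
\end{proof}

For example, take $k=2$, $n=3$ and $p=(\frac12,\frac12,\frac34)$. For $\sigma=\tau=(1,2,3)$ we get $w=(1,1,\frac12)$. Exchanging tests 2 and 3 in $\sigma$ alone gives $(1,\frac78,\frac34)$. Exchanging them in $\tau$ alone gives $(1,\frac58,\frac34)$. So a quarter unit of spare capacity at processor 3 relieves processor 2 by $\frac18$ in one trade, and by $\frac38$ in the other.

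\subsection{Two-order systems}

A \emph{two-order system} consists of a set $E$ of $N$ elements, two orders $\sigma,\tau$ of $E$, and two labels $\alpha_i,\beta_i\in[1,\Lambda]$ for each $i\in E$. A \emph{move from $j$ to $i$} is one of the vectors
\[
\e_j-\frac{\alpha_i}{\alpha_j}\,\e_i\quad(i\text{ precedes }j\text{ in }\sigma),
\qquad
\e_j-\frac{\beta_i}{\beta_j}\,\e_i\quad(i\text{ precedes }j\text{ in }\tau).
\]
We think of $b\in\mathbb R^E$ as a vector of supplies. It is \emph{covered with volume $\mu$} if it dominates a nonnegative combination of moves whose coefficients sum to at most $\mu$. A vector $z\in\mathbb R^E_{\ge0}$ is \emph{monotone} if $\alpha_iz_i$ is nondecreasing along $\sigma$ and $\beta_iz_i$ is nondecreasing along $\tau$.

For any $k$ and $n$ with $\kappa\ge N$, we turn the system into $n$ tests. For $i\in E$ put
\[
p_i=\frac{\alpha_i}{\alpha_i+\beta_i},\qquad
\nu_i=\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}=\alpha_iq_i=\beta_ip_i .
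\]
Then $p_i,q_i\ge1/(2\Lambda)$ and $\frac12\le\nu_i\le\min(\alpha_i,\beta_i)$. The other $n-N$ tests are \emph{dummies}, with $p_i=\frac12$. We put the dummies at the front of both orders and write $w=w(\sigma,\tau)$.

\begin{lem}[Simulation Lemma]\label{lem:sim}
For $i\in E$ we have $w_i\ge2^{-n}$. If $i\in E$ precedes $j$ in both orders, then $w_i-w_j\ge2^{-n}$.

Moreover, let $\mu\ge1$, $\|b\|_\infty\le\mu$ and $0<\varepsilon\le\varepsilon_0:=(2^{n+2}n\Lambda^2\mu)^{-1}$. Let $r_i=w_i+\varepsilon b_i/\nu_i$ for $i\in E$, and let $r_i\ge1$ for the dummies. Then every $r_i$ is at least $2^{-n-1}$, and the following hold.
\begin{itemize}
\item[(a)] If $b$ is covered with volume $\mu$, then $F^*(r)\ge1$.
\item[(b)] If $b\cdot z<0$ for some monotone $z$, then $F^*(r)<1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $S$ consist of all the dummies and at most $N-1$ elements of $E$. Then
\begin{equation}\label{eq:dummy}
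\Pr[Z(S)=k-1]\ge2^{-n}\qquad\text{and}\qquad\Pr[\bar Z(S)=\ell-1]\ge2^{-n}.
\end{equation}
Indeed, $Z(S\cap E)\le N-1\le k-1$, and there are $n-N\ge k-1$ dummies. So whatever the outcomes on $E$, some outcome of the dummies makes $Z(S)=k-1$. The second bound is symmetric.

By~\eqref{eq:pivot}, \eqref{eq:dummy} and Lemma~\ref{lem:two}(a), $w_i\ge2^{-n}$ for $i\in E$. Since $\varepsilon|b_i|/\nu_i\le2\varepsilon\mu\le2^{-n-1}$, the bound on $r_i$ follows. If $i$ precedes $j$ in both orders, then
\[
w_i-w_j\ge q_i\Pr[Z(\sigma_{<i})=k-1]+p_i\Pr[\bar Z(\tau_{<i})=\ell-1]\ge2^{-n}.
\]

(a) Suppose $i\in E$ immediately precedes $j$ in $\sigma$, and let $\sigma'$ be $\sigma$ with these two exchanged. Directly from the definition of $w$,
\begin{equation}\label{eq:swap}
w(\sigma',\tau)-w=q_iq_j\Pr[Z(\sigma_{<i})=k-1]\,\Bigl(\frac{\e_j}{q_j}-\frac{\e_i}{q_i}\Bigr).
\end{equation}
By~\eqref{eq:dummy}, the scalar factor is at least $(2^{n+2}\Lambda^2)^{-1}$.

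Now take any move along $\sigma$, say from $j$ to $i$, and divide it coordinatewise by $\nu$. The result is $(\e_j/q_j-\e_i/q_i)/\alpha_j$. This telescopes over at most $n$ adjacent pairs. So it is a nonnegative combination of vectors of the form~\eqref{eq:swap}, with coefficients summing to at most $2^{n+2}n\Lambda^2$. The same holds for moves along $\tau$, with $p$ in place of $q$.

Hence $r-w$ dominates a nonnegative combination of vectors $w(\sigma',\tau')-w$ whose coefficients sum to at most $\varepsilon\mu\,2^{n+2}n\Lambda^2\le1$. (These vectors vanish on the dummies, where $r_i\ge1\ge w_i$.) So $r$ dominates a convex combination of vectors $w(\cdot,\cdot)$, and Lemma~\ref{lem:two}(a) applies.

(b) Put $y_i=\nu_iz_i$ on $E$ and $y_i=0$ on the dummies. On $E$ we have $y_i/q_i=\alpha_iz_i$ and $y_i/p_i=\beta_iz_i$, so $C(y)=y\cdot w$ by Lemma~\ref{lem:two}(b). Thus $y\cdot r=C(y)+\varepsilon\,b\cdot z<C(y)$, and~\eqref{eq:dual} gives $F^*(r)<1$.
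\end{proof}

\subsection{A reduction from generalized flow}\label{sec:flow}

A \emph{generalized network} is a digraph $(V,A)$ with rational gains $\gamma_a>0$ and capacities $c_a>0$. A demand vector $d\in\mathbb R^V$ is \emph{feasible} if some flow $0\le f\le c$ satisfies
\[
\sum_{a\text{ entering }v}\gamma_af_a-\sum_{a\text{ leaving }v}f_a\ \ge\ d_v\qquad\text{for all }v\in V .
\]
This includes the decision version of generalized maximum flow. Let $m=|V|+|A|$. Rationals are given as pairs of integers.

\begin{thm}\label{thm:flow}
Given a generalized network and a rational demand vector $d$, one can construct a majority instance with $n<6m$ tests such that $F^*(r)\ge1$ if and only if $d$ is feasible. The construction takes $O(m^2)$ arithmetic operations on numbers of polynomial bit length.
\end{thm}

The \emph{height} of a rational is the larger of the absolute values of its numerator and denominator. Let $B\ge2$ bound the heights of all gains and capacities, and let $\eta=(2B)^{-4m}$. We first show that infeasibility has a certificate bounded away from zero. Define
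\[
\psi(z)=d\cdot z-\sum_{a=(u,v)\in A}c_a(\gamma_az_v-z_u)^+ .
\]

\begin{lem}\label{lem:cert}
If $d$ is infeasible and its entries have height at most $B$, then $\psi(z)\ge\eta$ for some $z\in[\eta,1]^V$.
\end{lem}

\begin{proof}
The feasible demand vectors form a downward closed polyhedron. For $z\ge0$, the sum in the definition of $\psi$ is the maximum of $d'\cdot z$ over this polyhedron. So, by separation, $\psi$ has a positive maximum on $[0,1]^V$.

The maximum is attained at a point determined by $|V|$ independent equations of the forms $z_u=\gamma_az_v$, $z_v=0$ and $z_v=1$. By Cramer's rule and Hadamard's inequality, the coordinates of this point have a common denominator at most $(2B)^{|V|}$. The maximum is therefore at least $(2B)^{-|V|}B^{-|V|-2|A|}\ge(2B)^{-2m}$.

Raise to $\eta$ every coordinate that is smaller than $\eta$. This lowers $\psi$ by at most $2mB^2\eta$, and $(2B)^{-2m}\ge(2mB^2+1)\eta$.
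\end{proof}

\paragraph{The construction.}
Fix a number $K\ge B^2/\eta$. The set $E$ consists of the vertices, and three elements $a,a^{\rm in},a^{\rm out}$ for each arc $a$. Thus $N=|V|+3|A|$. Each arc and each vertex contributes one block to each order:
\[
\begin{array}{l|l|l}
 & \text{block of }\sigma & \text{block of }\tau\\ \hline
\text{arc }a & a^{\rm out},\ a & a^{\rm in},\ a\\
\text{vertex }v & v,\text{ then all }a^{\rm in}\text{ with }a\text{ entering }v & v,\text{ then all }a^{\rm out}\text{ with }a\text{ leaving }v
\end{array}
\]
Number the arcs and vertices from 1 to $m$, arcs first, and list the blocks in this sequence in both orders. The $j$th block of either order has \emph{level} $K^j$. Let $\alpha_i$ be the level of the $\sigma$-block of $i$. Let $\beta_i$ be the level of the $\tau$-block of $i$, except that $\beta_{a^{\rm in}}$ is $\gamma_a$ times that level. All labels lie in $[1,\Lambda]$, where $\Lambda=K^m$. The supply vector $b(d)$ is
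\[
b_a=c_a,\qquad b_{a^{\rm in}}=b_{a^{\rm out}}=0,\qquad b_v=-d_v-\sum_{a\text{ leaving }v}c_a .
\]

\begin{lem}\label{lem:net}
(a) If $d$ is feasible, then $b(d)$ is covered with volume $2mB^2$.

(b) If $d$ is infeasible and its entries have height at most $B$, then $b(d)\cdot z\le-\eta$ for some monotone $z\in[0,B]^E$.
\end{lem}

\begin{proof}
(a) Let $f$ be a flow meeting the demands. For each arc $a=(u,v)$ use four moves. The move from $a$ to $a^{\rm in}$ along $\tau$ has coefficient $f_a$. The move from $a^{\rm in}$ to $v$ along $\sigma$ has coefficient $\gamma_af_a$. The moves from $a$ to $a^{\rm out}$ along $\sigma$ and from $a^{\rm out}$ to $u$ along $\tau$ have coefficient $c_a-f_a$. These coefficients sum to at most $2B^2$, and the combination equals
\[
c_a\e_a-\gamma_af_a\e_v-(c_a-f_a)\e_u .
\]
The sum of these vectors over all arcs is at most $b(d)$, because $f$ meets the demands.

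(b) Take $z$ from Lemma~\ref{lem:cert}. For $a=(u,v)$ put $z_{a^{\rm out}}=z_u$, $z_{a^{\rm in}}=z_v$ and $z_a=\max(z_u,\gamma_az_v)$. Consider the products $\alpha_iz_i$ along $\sigma$ and $\beta_iz_i$ along $\tau$. They are constant on vertex blocks and nondecreasing on arc blocks. In a block of level $K^j$ they lie in $[\eta K^j/B,\,BK^j]$. Since $K\ge B^2/\eta$, they do not decrease from one block to the next. So $z$ is monotone. Finally,
\[
b(d)\cdot z=\sum_{a=(u,v)}c_a(z_a-z_u)-\sum_vd_vz_v=-\psi(z)\le-\eta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $B$ also bound the heights of the demands. Take $K=B^2/\eta$, $k=N$, $n=2N-1$ and $\mu=2mB^2$, and note that $\|b(d)\|_\infty\le mB\le\mu$. Define $r$ as in Lemma~\ref{lem:sim}, with $b=b(d)$, $\varepsilon=\varepsilon_0$ and dummy rates 1. Lemmas~\ref{lem:sim} and~\ref{lem:net} give the equivalence.

To find $w$, compute the distribution of the number of 0's in every prefix of $\sigma$ and of $\tau$, adding one test at a time. This takes $O(n^2)$ operations. The labels have $O(m^2\log B)$ bits, so all numbers have polynomial length.
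\end{proof}

\section{The Number of Phases of an Equalizing Algorithm}

\subsection{An exponential lower bound}

\begin{thm}\label{thm:lower}
Let $\kappa\ge5$ and $h=\lfloor(\kappa-5)/14\rfloor$. There is an instance of the \textsf{SMT}$(k)$ problem, with $n$ tests and bit length polynomial in $n$, whose reserve curve has at least $2^h$ linear pieces. Every equalizing schedule for it has at least $2^h/n$ phases.

There is also an instance of this size in which $F^*$, as a function of a single rate limit, has at least $2^h$ linear pieces.
\end{thm}

\paragraph{Proof Outline}
We build a network whose output, as a function of its input, has $2^h$ pieces, and we simulate it as in Section~\ref{sec:flow}. The difficulty is that a change in the reserve or in the throughput affects every processor, whereas we want to change the supplies only at the source and the sink. We therefore give the source and the sink the two highest levels. Measured in units of supply, the effect on all other elements is then negligible.

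\paragraph{The network.}
Let $G_0$ be one arc from $s_0$ to $t_0$, with gain 1 and capacity 1. For $j=1,\dots,h$, let $\delta_j=1-2^{j-h-1}\ge\frac12$ and $U_j=3^{j-1}$. Form $G_j$ from $G_{j-1}$ by adding vertices $s_j,t_j$ and four arcs:
\[
\begin{array}{l|cccc}
\text{arc} & (s_j,s_{j-1}) & (t_{j-1},t_j) & (s_{j-1},t_j) & (s_j,t_{j-1})\\ \hline
\text{gain} & 1&1&\delta_j&\delta_j\\
\text{capacity} & U_j&U_j&U_j&2U_j
\end{array}
\]
In $G_j$, at most $3^j$ units can leave $s_j$, and at most $3^j$ units can arrive at $t_j$. Let $d(X,Y)$ be the demand vector with $-X$ at $s_j$, $Y$ at $t_j$, and 0 elsewhere. Let $\Omega_j$ be the polyhedron of pairs $(X,Y)$ for which $d(X,Y)$ is feasible in $G_j$.

\begin{lem}\label{lem:bridge}
There are $2^h$ rational points outside $\Omega_h$, of bit length polynomial in $h$, such that the midpoint of any two distinct ones lies in $\Omega_h$.
\end{lem}

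\begin{proof}
For $\theta>0$ let $H_j(\theta)=\max\{Y-\theta X:(X,Y)\in\Omega_j\}$. Then $H_0(\theta)=(1-\theta)^+$.

Let $j\ge1$, and write $\delta=\delta_j$ and $U=U_j$. Fix a flow on $G_{j-1}$ in which $X'\le U$ units leave $s_{j-1}$ and $Y'\le U$ units arrive at $t_{j-1}$. The best flow on the two new arcs at $s_{j-1}$ contributes $-\theta X'+(\delta-\theta)^+(U-X')$ to $Y-\theta X$. The best flow on the two new arcs at $t_{j-1}$ contributes $Y'+(1-\theta/\delta)^+(U-Y')$. Here the capacity $2U$ does not bind, because $\delta\ge\frac12$. Adding, and maximizing over the flow on $G_{j-1}$,
\[
H_j(\theta)=
\begin{cases}
H_{j-1}(\theta) & \text{if }\theta\ge\delta,\\[2pt]
U(\delta-\theta)(1+1/\delta)+(\theta/\delta)\,H_{j-1}(\delta^2/\theta) & \text{if }\theta<\delta .
\end{cases}
\]
The transformation in the second line takes distinct affine pieces to distinct affine pieces. So every breakpoint $\theta>\delta$ of $H_{j-1}$ yields two breakpoints of $H_j$, namely $\theta$ and $\delta^2/\theta$. Now $H_0$ has the breakpoint $1>\delta_1$, and $\delta_j^2>\delta_{j+1}$ for $j<h$. By induction, $H_j$ has at least $2^j$ breakpoints in $[\delta_j^2,1]$ for $j\ge1$.

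Each breakpoint of $H_h$ is the slope of an edge of the upper boundary of $\Omega_h$. These edges are bounded, since their slopes are positive and $X\ge0$, $Y\le3^h$ on $\Omega_h$. Take the centers of $2^h$ of them. They have polynomial bit length, because $\Omega_h$ is a projection of a polyhedron of polynomial encoding length.

The midpoint of two distinct centers lies strictly below the upper boundary. Its vertical distance to that boundary is the positive optimal value of a linear program of polynomial encoding length. So all these distances have a common lower bound of the form $2^{-\mathrm{poly}(h)}$. Move every center up by this amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The network $G_h$ has $2h+2$ vertices and $4h+1$ arcs, so $N=14h+5\le\kappa$. Let $B=2^{\mathrm{poly}(h)}$ bound the heights of its data and of the coordinates of the points in Lemma~\ref{lem:bridge}. Put
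\[
\zeta=\frac{\eta}{4NB},\qquad K=\frac{2^{n+3}B^2}{\zeta},\qquad \mu=2mB^2,\qquad \varepsilon=\frac{\varepsilon_0}{2},
\]
where $\varepsilon_0$ is as in Lemma~\ref{lem:sim} with $\Lambda=K^m$. Apply the construction of Section~\ref{sec:flow}, giving $s=s_h$ the number $m-1$ and $t=t_h$ the number $m$. Every other element of $E$ lies in some block numbered at most $m-2$. Hence
\begin{equation}\label{eq:scales}
\nu_t\ge\nu_s=K^{m-1}/2,\qquad\text{and}\qquad \nu_i\le BK^{m-2}\ \text{ for }i\in E\setminus\{s,t\}.
\end{equation}
Define base rates $\hat r_i=w_i+\varepsilon(b_i(0)+\zeta)/\nu_i$ on $E$, and $\hat r_i=3$ on the dummies. They have polynomial bit length. By Lemma~\ref{lem:sim}, they are all at least $2^{-n-1}>\varepsilon$.

Let $\Delta$ be either $\one$ or $\e_s$. We will show that the concave function
\[
\Psi(\rho)=F^*(\hat r-\rho\Delta),\qquad -\varepsilon\le\rho\le\varepsilon,
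\]
has at least $2^h$ pieces. For $\Delta=\one$, the function $\Psi$ is a shifted part of the reserve curve of $r=\hat r+\varepsilon\one$, and Lemma~\ref{lem:phases} then bounds the number of phases. The case $\Delta=\e_s$ gives the last statement of the theorem.

For $(X,Y)\in[-B,B]^2$, let $\xi_1,\xi_2$ solve
\[
\nu_s(\xi_1w_s-\xi_2\Delta_s)=X,\qquad \nu_t(\xi_1w_t-\xi_2\Delta_t)=-Y .
\]
The quantity $|w_s\Delta_t-w_t\Delta_s|$ is either $w_s-w_t$ or $w_t$. By Lemma~\ref{lem:sim} it is at least $2^{-n}$. So $\xi_1$ and $\xi_2$ are linear functions of $(X,Y)$, and by Cramer's rule and~\eqref{eq:scales},
\[
|\xi_1|,|\xi_2|\le2^{n+2}B/K^{m-1}\le1 .
\]
Using~\eqref{eq:scales} again, for $i\in E\setminus\{s,t\}$,
\begin{equation}\label{eq:error}
|\nu_i(\xi_1w_i-\xi_2\Delta_i)|\le2^{n+3}B^2/K=\zeta .
\end{equation}

Map $(X,Y)$ to the point $(\rho,F)=(\varepsilon\xi_2,\,1-\varepsilon\xi_1)$. This map is affine, and $|\rho|\le\varepsilon$ and $\frac12\le F\le\frac32$. Consider the rates $r'=(\hat r-\rho\Delta)/F$. They are at least 1 on the dummies. On $E$,
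\[
r'_i=w_i+\frac{\varepsilon}{F}\cdot\frac{b'_i}{\nu_i},\qquad\text{where}\quad
b'_i=b_i(0)+\zeta+\nu_i(\xi_1w_i-\xi_2\Delta_i).
\]
Write $d=d(X,Y)$. By~\eqref{eq:error} and the choice of $\xi_1,\xi_2$,
\[
b(d)\le b'\le b(d)+2\zeta\one .
\]
In particular $\|b'\|_\infty\le mB+1\le\mu$. Also $\varepsilon/F\le\varepsilon_0$, so Lemma~\ref{lem:sim} applies to $r'$. There are two cases of interest.
\begin{itemize}
\item Suppose $(X,Y)\in\Omega_h$. By Lemma~\ref{lem:net}(a), $b'$ is covered with volume $\mu$. So $F^*(r')\ge1$, that is, $F\le\Psi(\rho)$.
\item Suppose $(X,Y)$ is one of the points of Lemma~\ref{lem:bridge}. Lemma~\ref{lem:net}(b) gives a monotone $z$ with $b'\cdot z\le-\eta+2\zeta NB<0$. So $F^*(r')<1$, that is, $F>\Psi(\rho)$.
\end{itemize}

We thus have $2^h$ points strictly above the graph of $\Psi$ whose pairwise midpoints lie on or below it. Since $\Psi$ is concave, it is the minimum of the affine functions that define its pieces. Each of the points lies strictly above one of these functions. No two lie strictly above the same one, since their midpoint would too. So $\Psi$ has at least $2^h$ pieces.
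\end{proof}

\subsection{An upper bound}

\begin{thm}\label{thm:upper}
For $n\ge2$, the reserve curve of every instance of the \textsf{SMT}$(k)$ problem has $n^{O(\kappa)}$ pieces. Hence the instance has an equalizing schedule with $n^{O(\kappa)}$ phases.
\end{thm}

\begin{proof}
By exchanging 0 and 1 we may assume $\kappa=k$. For $k=1$ the claim follows from~\eqref{eq:cons}, so let $k\ge2$. For $F\ge0$ and $0\le\rho\le r_{\min}$, equation~\eqref{eq:dual} says that $F\le\Phi(\rho)$ if and only if
\[
D(y):=y\cdot(r-\rho\one)-F\,C(y)\ge0\qquad\text{for all }y\ge0 .
\]
We reduce this condition to $n^{O(k)}$ linear inequalities in $(\rho,F)$. In this proof we write $\alpha_i=y_i/q_i$ and $\beta_i=y_i/p_i$.

Split $w(\sigma,\tau)=w^0(\sigma)-w^1(\tau)$, where $w^0_i(\sigma)=\Pr[Z(\sigma_{<i})<k]$ and $w^1_i(\tau)=\Pr[\bar Z(\tau_{<i})\ge\ell]$. The sum $\sum_{i\in S}q_iw^0_i(\sigma)$ is the expected number of members of $S$ among the first $k$ 0's along $\sigma$. Therefore
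\begin{equation}\label{eq:M}
\sum_{i\in S}q_iw^0_i(\sigma)\ge M(S),\qquad\text{with equality if $S$ is a suffix of $\sigma$.}
\end{equation}
Let $J=(j_1,\dots,j_{k-1})$ list the last $k-1$ tests of $\tau$. The vector $w^1(\tau)$ depends only on $J$ and vanishes outside $J$. So, by Lemma~\ref{lem:two}(b), $C$ is linear on the cone of all $y\ge0$ such that $\alpha$ is nondecreasing along $\sigma$, $\beta$ is nondecreasing along $J$, and $\beta_i\le\beta_{j_1}$ for $i\notin J$. These cones cover the nonnegative orthant, so it is enough to check $D(y)\ge0$ on their extreme rays.

\emph{The restriction of an extreme ray to $J$.}
Let $y$ span an extreme ray. Its restriction $y_J$ is nonzero, since otherwise $y=0$. Join two tests in the support of $y$ if a defining inequality between them is tight. This graph is connected, since otherwise one component could be scaled slightly up and down within the cone.

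Along an edge $ii'$, either $\alpha_i=\alpha_{i'}$, or one end is in $J$ and $\alpha_i/\alpha_{i'}=p_iq_{i'}/(q_ip_{i'})$. So if two members of $J$ are joined by a path whose interior avoids $J$, the ratio of their $\alpha$-values is one of at most $n^4$ numbers. Such paths connect the support of $y_J$ in a tree. Choosing a parent and a ratio for each non-root member of the tree, we see that $y_J$ has at most $(kn^4+2)^k$ possible values up to scaling. There are at most $n^k$ lists $J$. This leaves $n^{O(k)}$ pairs $(J,y_J)$, and they do not depend on $(\rho,F)$.

\emph{The other coordinates.}
Fix such a pair. Let $\mathcal Y$ be the set of all $y\ge0$ that extend $y_J$ and have $\beta_i\le\beta_{j_1}$ outside $J$. For suitable constants $\bar\alpha_i$, this says that $\alpha_i=\bar\alpha_i$ on $J$ and $0\le\alpha_i\le\bar\alpha_i$ elsewhere. On $\mathcal Y$, the value $y\cdot w^1$ is a constant $c$. Put $\varphi(S)=\sum_{i\in S}q_i(r_i-\rho)-F\,M(S)$. By~\eqref{eq:M},
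\[
D(y)=Fc+\int_0^\infty\varphi(\{i:\alpha_i>\theta\})\,d\theta .
\]
Let $I_\theta=\{i:\bar\alpha_i>\theta\}$, and let $\mathcal S_\theta$ be the family of sets $S$ with $J\cap I_\theta\subseteq S\subseteq I_\theta$. We claim that
\begin{equation}\label{eq:levels}
\min_{y\in\mathcal Y}D(y)=Fc+\int_0^\infty\min_{S\in\mathcal S_\theta}\varphi(S)\,d\theta .
\end{equation}
The inequality $\ge$ is clear. For the other, pick minimizers $S_\theta$ that depend only on $I_\theta$, and let $\alpha$ be the integral of their indicator vectors. The corresponding $y$ is in $\mathcal Y$. By~\eqref{eq:M}, $y\cdot w^0(\sigma)\ge\int M(S_\theta)\,d\theta$ for every $\sigma$. Hence $D(y)$ is at most the right side of~\eqref{eq:levels}.

Now let $S$ be an inclusion-maximal minimizer in $\mathcal S_\theta$, and let $i\in S\setminus J$ and $i'\in I_\theta\setminus S$. Comparing $S$ with $S\setminus\{i\}$ and with $S\cup\{i'\}$ gives
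\[
r_i-\rho\le F\Pr[Z([n]\setminus S)<k]\le F\Pr[Z([n]\setminus(S\cup\{i'\}))<k]<r_{i'}-\rho .
\]
So $S\setminus J$ consists of the slowest processors in $I_\theta\setminus J$. Thus $S$ is one of at most $n+1$ sets, which do not depend on $(\rho,F)$.

There are at most $n$ different nonempty sets $I_\theta$. So~\eqref{eq:levels} is a linear term plus a sum of at most $n$ minima, each of at most $n+1$ affine functions of $(\rho,F)$. The $O(n^3)$ lines on which two functions in the same minimum agree cut the plane into $O(n^6)$ cells. The sum is concave, and affine on each cell, so it is a minimum of $O(n^6)$ affine functions.

Taking all pairs $(J,y_J)$ together, the region under $\Phi$ is an intersection of $n^{O(k)}$ half-planes. The statement about schedules follows from Lemma~\ref{lem:phases}.
\end{proof}

\section{$\mathsf P$-Completeness with Four Probabilities}

The instances above use probabilities very close to 0 and 1. We now show that the problem stays hard for parallel computation when only four fixed probabilities occur. We use two known results.
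\begin{itemize}
\item Given a digraph with integer capacities in binary, vertices $s,t$ and an integer $W\ge0$, deciding whether there is an $s$--$t$ flow of value at least $W$ is $\mathsf P$-complete under logspace many-one reductions~\cite{LW}.
\item Sums and products of lists of binary integers, and integer quotients, can be computed in logarithmic space~\cite{HAB}.
\end{itemize}
The second result lets us compute the distribution of $Z(S)$ in logarithmic space. Its values are the coefficients of $\prod_{i\in S}(p_i+q_iX)$. After clearing denominators, we substitute for $X$ a power of 2 larger than every coefficient, and read the coefficients from the binary expansion of the product.

\begin{thm}\label{thm:P}
For majority instances with all $p_i\in\{\frac12,\frac23,\frac34,\frac56\}$ and rational rate limits in binary, deciding whether $F^*(r)\ge1$ is $\mathsf P$-complete under logspace many-one reductions. In particular, it is not in $\mathsf{NC}$ unless $\mathsf{NC}=\mathsf P$. For arbitrary $k$ and rational $p$ and $r$, whether $F_c^*(r)\ge1$ can be decided in logarithmic space.
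\end{thm}

\begin{proof}
The last statement follows from~\eqref{eq:cons} and the remark above. The standard problem is in $\mathsf P$ by the ellipsoid algorithm of~\cite{HOS}. To prove hardness, take a flow instance $(V,A,c,s,t,W)$.

\emph{A transportation problem.}
Let $d_s=-W$, $d_t=W$, and $d_v=0$ otherwise. Put $D_v=d_v+\sum_{a\text{ leaving }v}c_a$. We may assume that $A\neq\emptyset$ and $D_s\ge0$, since otherwise the answer is immediate. A flow of value $W$ exists if and only if each arc $a$ can split $c_a$ units between its two ends so that each vertex $v$ receives exactly $D_v$. Here the share given to the head is the flow on $a$.

\emph{A grid.}
Number the arcs $1,\dots,|A|$ and the vertices $1,\dots,|V|$. Form an acyclic digraph $\Gamma$ on the nodes $(a,v,0)$ and $(a,v,1)$. It has all edges
\[
(a,v,0)\to(a,v+1,0)\qquad\text{and}\qquad(a,v,1)\to(a+1,v,1)
\]
with indices in range. It also has the edge $(a,v,0)\to(a,v,1)$ whenever $v$ is an end of $a$. Give $(a,1,0)$ the supply $c_a$, give $(|A|,v,1)$ the supply $-D_v$, and give all other nodes supply 0. The supplies sum to zero.

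There is a path from $(a,1,0)$ to $(|A|,v,1)$ exactly when $v$ is an end of $a$. So the answer is yes if and only if $\Gamma$ has a nonnegative, uncapacitated flow whose net outflows equal the supplies.

Name the node $(a,v,j)$ by the integer $4^a9^v25^j$. Every edge then has the form $x\to\lambda^2x$ with $\lambda\in\{2,3,5\}$. Subdivide it by a new node $\lambda x$ of supply 0. By unique factorization, all nodes have distinct names. Every edge now has the form $x\to\lambda x$. Moreover,
\begin{equation}\label{eq:deg}
\text{no edge has both a tail of out-degree at least 2 and a head of in-degree at least 2.}
\end{equation}

\emph{A two-order system.}
Let $E$ consist of the nodes and edges of the subdivided graph. A node $x$ gets $\alpha=\beta=x$. An edge $x\to x'$ gets $\alpha=x'$ and $\beta=x$. Then $\alpha/\beta\in\{1,2,3,5\}$, which gives exactly the four permitted probabilities. The dummies have the permitted probability $\frac12$.

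Let $\sigma$ sort $E$ by $\alpha$, with the node first in each group of ties. Let $\tau$ sort $E$ by $\beta$, with the node last in each group of ties. So a group of $\sigma$ is a node followed by its entering edges. A group of $\tau$ consists of the edges leaving a node, followed by that node.

Let $b$ be the supply on nodes, and 0 on edges. Let $\Lambda$ be the largest name, and let $\mu=2N(1+\sum_ac_a)$. Take $k=N$, $n=2N-1$, and the rates of Lemma~\ref{lem:sim} with $\varepsilon=\varepsilon_0$ and dummy rates 1. The names, the orders, the vector $w$ and the rates can each be computed in logarithmic space.

\emph{Yes instances.}
For an edge $e$ from $x$ to $x'$, the move from $x$ to $e$ along $\tau$ and the move from $e$ to $x'$ along $\sigma$ sum to $\e_x-\e_{x'}$. Give both moves the flow on $e$ as coefficient. This is at most $\sum_ac_a$, since $\Gamma$ is acyclic. The resulting combination equals $b$ and has volume at most $\mu$. By Lemma~\ref{lem:sim}(a), $F^*(r)\ge1$.

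\emph{No instances.}
By the max-flow min-cut theorem, some set of nodes has negative total supply and no entering edge. Let $\chi$ be its indicator function, so that $\chi(x)\ge\chi(x')$ for each edge $e$ from $x$ to $x'$. Put $\chi(e)=\chi(x)$ if $x$ has out-degree at least 2, and $\chi(e)=\chi(x')$ otherwise. In both cases $\chi(x')\le\chi(e)\le\chi(x)$. So $\chi$ is nondecreasing on every group with at most one edge. By its definition and~\eqref{eq:deg}, it is constant on every group with two or more edges.

Let $z=\one+\chi/\Lambda$. The labels are integers, and $x(1+1/\Lambda)\le x+1$ for every label $x$. So the products $\alpha_iz_i$ along $\sigma$ and $\beta_iz_i$ along $\tau$ do not decrease from one group to the next, and $z$ is monotone. Since the supplies sum to zero, $b\cdot z=b\cdot\chi/\Lambda<0$. By Lemma~\ref{lem:sim}(b), $F^*(r)<1$.
\end{proof}

\end{document}
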